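# Sample Complexity in Decentralized Control: From Independent Noise to Nonparametric Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much data is needed to control a known system driven by independent noise sources of unknown law, when different agents observe different sources. Let $k$ be the number of sources and $m$ the total number of action bits. If the observations are nested, backward induction learns an $\varepsilon$-optimal policy from $O_k(m/\varepsilon^2)$ samples. We determine the worst case over all observation patterns. For every fixed $k\ge2$, the minimax sample complexity is $(m/\varepsilon)^{2^{k-1}}$ up to logarithmic factors, with no restriction on the size of the noise spaces or the form of the bounded reward. In particular, three agents with action sets of constant size already force the rate $n^{-1/4}$. The upper bound follows by replacing one source at a time and tracking the propagated error. The lower bound follows from a construction in which each new source nearly squares the information that a policy must store. Finally, we show that hiding one observation from the last decision can make the sample complexity exponential in the horizon.

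## 1 Introduction and Related Work

In many control problems the dynamics and rewards are known, while the law of the noise must be learned from data. Policies are arbitrary functions of the observations, so uniform convergence over policies fails on large noise spaces. Guo et al. (2021) asked how far independence of the inputs can replace restrictions on the hypothesis class. Their general bound grows linearly with the support size, and their support-free bound requires a monotonicity property.

For a single decision maker, dynamic programming gives more. Jin et al. (2024) learn optimal stopping thresholds from $O(\varepsilon^{-2})$ samples. Della Vecchia and Filipović (2025) bound the error of empirical Bellman operators and propagate it backward in time. Recent work treats exogenous contexts (Pla et al., 2026), fast rates (Wang et al., 2026) and non-monotone problems with semi-bandit feedback (Harada et al., 2026).

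The situation changes for a *team*, whose members share a reward but hold different information (Radner, 1962; Witsenhausen, 1968). The usual Bellman recursion no longer applies, and planning is computationally hard (Bernstein et al., 2002). The statistical cost is less understood. The closest results are subsampling theorems for dense constraint satisfaction and free games, which correspond to teams in which each agent sees one source. Alon et al. (2003) estimate the optimal value from $O(\varepsilon^{-4}\log(1/\varepsilon))$ samples for Boolean actions, and Barak et al. (2011) and Aaronson et al. (2014) treat larger alphabets. Overlapping observations correspond to colourings of hypergraphs, where the general testing bounds of Karpinski and Markó (2015) are towers of exponentials. To our knowledge, it was open whether general teams can be learned at the parametric rate, and what the correct rate is otherwise.

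**Contributions.** We settle this question, up to logarithmic factors, for every fixed number of sources. First, we give a learner that uses $O_k\big((m\varepsilon^{-1}\log(2/\varepsilon))^{2^{k-1}}\big)$ samples. Second, we prove a matching lower bound, jointly in $m$ and $\varepsilon$, which holds even if only one source has an unknown law. Third, we exhibit a sequential problem in which one forgotten observation forces exponentially many samples.

Several ingredients are borrowed. Enumerating candidates on a small sample goes back to Goldreich et al. (1998) and Arora et al. (1999). Bounding the size of a class through short randomized descriptions follows Kremer et al. (1999). The lower bounds use majority random access codes (Ambainis et al., 2008), Merlin–Arthur protocols for the index problem (Aaronson, 2006; Chakrabarti et al., 2015), proof composition (Arora and Safra, 1998) and the sum-check idea (Lund et al., 1992).

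**Organization.** Section 2 introduces the model and Section 3 the algorithm. Section 4 decomposes its error and states the upper bound. Section 5 gives the lower bounds. Deferred proofs are in the appendices.

## 2 Setting and Team Control Model

The *sources* $Z_1,\dots,Z_k$ are independent and take values in finite sets of arbitrary size. Their law on the product space $\mathcal Z$ is $P=P_1\otimes\dots\otimes P_k$. We write $Qg$ for the mean of a function $g$ under a law $Q$, and a subscript $-j$ omits coordinate $j$.

Each agent $a$ has a *view* $S_a\subseteq[k]$ and a finite action set $U_a$. Put $U=\prod_aU_a$. A policy $\pi$ consists of maps $\pi_a:\mathcal Z\to U_a$ that depend only on the coordinates in $S_a$. Agents with the same view can be merged, so we may assume there are at most $2^k$ of them. For a reward $f$ on $\mathcal Z\times U$, define
$$J_P(\pi)=\mathbb E f(Z,\pi(Z)),\qquad V_P=\max_\pi J_P(\pi).$$
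Known dynamics are covered by substituting the state recursion into $f$. We call $f(z,\cdot)$ the *row* of $f$ at $z$.

**Assumption 1 (Bounded reward, finite actions).** The reward takes values in $[0,1]$, and $|U|\le2^m$ for some $m\ge1$.

A learner knows everything except $P$. It receives $n$ independent samples of each source, may randomize, and returns a policy $\hat\pi$. Let $n_k(m,\varepsilon)$ be the least $n$ such that every team with $k$ sources satisfying Assumption 1 has a learner with
$$V_P-\mathbb E J_P(\hat\pi)\le\varepsilon\qquad\text{for every product law }P.$$
We denote the empirical marginals by $\hat P_j$ and their product by $\hat P$. Constants hidden in $\lesssim$ depend only on $k$.

**Remark 1 (Nested views).** If $S_a=\{1,\dots,t_a\}$ for every agent, then $\lceil k^2m/\varepsilon^2\rceil$ samples suffice. Let $\hat V_t$ be the optimal value under $\hat P$ given $z_{\le t}$ and the actions $u_{<t}$ of the agents with $t_a<t$. For the greedy policy $\hat\pi$, telescoping gives
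$$V_{\hat P}-J_P(\hat\pi)=\sum_{t=1}^k\mathbb E_{Z\sim P}\,(\hat P_t-P_t)\hat V_t(Z_{<t},\cdot,u_{<t}).$$
The function $\hat V_t$ uses only samples of later sources, and $u_{<t}$ takes at most $2^m$ values. A finite-class maximal inequality, as in the one-step analysis of Della Vecchia and Filipović (2025), bounds the mean of each term by $\sqrt{m/n}$. Finally, $\mathbb EV_{\hat P}\ge V_P$.

**Example 1 (Triangle network).** Three nodes receive independent random demands. Each of the three links has a controller who sees the demands at its two endpoints. The reward depends on all demands and all actions. The views $\{1,2\},\{1,3\},\{2,3\}$ are not nested, so Remark 1 does not apply.

## 3 Sample-Based Policy Approximation

Maximizing $J_{\hat P}$ determines a policy only on the sample grid. We extend it one source at a time.

Fix a source $j$. Call an agent *informed* if it sees $j$ and *blind* otherwise. Given a policy $\pi$, freeze the blind agents and fix $Z_j=z_j$. The informed agents then face a *subproblem* with $k-1$ sources and reward
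$$(z_{-j},u_{\rm inf})\mapsto f\big(z,\pi_{\rm blind}(z_{-j}),u_{\rm inf}\big).$$
Let $g_\pi(z_j)$ be its optimal value under $P_{-j}$. The informed agents can optimize separately for each $z_j$, so
$$J_P(\pi)\le P_jg_\pi,\qquad V_P=\max_\pi P_jg_\pi.\tag{1}$$

**Sweeps.** The algorithm $\mathrm{Solve}_k$ is recursive. Its *seed* is the collection of all its random draws, whose law will not depend on $f$.

Let $P^0,\dots,P^k$ be product laws such that $P^{j-1}$ and $P^j$ differ at most in coordinate $j$. A *sweep* turns a starting policy $\pi^0$ into $\pi^1,\dots,\pi^k$. At step $j$, it draws a fresh seed for $\mathrm{Solve}_{k-1}$ under $P^j_{-j}$. With this one seed, it solves the subproblem defined by $\pi^{j-1}$ for every $z_j$. The informed agents adopt the resulting policies and the blind agents keep theirs. This defines $\pi^j$.

**Sample sizes.** For an accuracy parameter $\alpha\in(0,1]$, set
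$$\Lambda=\frac m\alpha\log_2\frac2\alpha,\qquad d_1=\frac m{\alpha^2},\qquad d_i=\Lambda^{2^{i-1}}\ \ (i\ge2),\qquad q_i=d_1\cdots d_i,$$
with $q_0=1$. Then
$$\alpha^{-2}\le d_1\le d_2\le\cdots,\qquad mq_1=(m/\alpha)^2,\qquad mq_i\le d_{i+1}.\tag{2}$$
All recursive calls use the same $m$ and $\alpha$. Ties are broken by fixed orders on actions and starting policies.

**Algorithm 1 ($\mathrm{Solve}_k$).** If $k=0$, return a maximizer of $f$ and its value. Otherwise:

1. **Candidates.** Draw the seeds of one sweep with $P^0=\dots=P^k=P$. Run it from every starting policy. Its outputs are the candidates.
2. **Validation.** Form $\hat P$ from $\lceil d_k\rceil$ fresh samples of each source. Draw $\lceil mq_{k-1}/\alpha^2\rceil$ independent points from $\hat P$. Let $\bar\pi$ be the candidate with the largest average reward on these points, and let $\hat v$ be that average.
3. **Transfer.** Run a fresh sweep from $\bar\pi$ with
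$$P^j=P_1\otimes\dots\otimes P_j\otimes\hat P_{j+1}\otimes\dots\otimes\hat P_k.$$
Return its output $\hat\pi$ and the estimate $\hat v$.

The algorithm accesses $P$ only by sampling. It draws $2k$ seeds for $\mathrm{Solve}_{k-1}$, so by induction it uses $\lesssim d_k$ samples of each source.

Steps 1 and 2 are designed to read few rows of $f$. The following deterministic statement is proved in Appendix A.

**Lemma 1 (Few candidates, few rows).** Let $k\ge1$ and fix the seed.

(i) For every $f$, the logarithm of the number of distinct candidates is $\lesssim mq_{k-1}$.

(ii) The estimate $\hat v$ depends on $f$ only through its rows at $\lesssim q_k$ points, which are determined by the seed.

## 4 Error Analysis and Propagation across Sources

### 4.1 Error decomposition

Consider a sweep and put $\mathcal E_j=V_P-J_{P^j}(\pi^j)$. At step $j$, define $g_\pi$ using the law $P^j_{-j}=P^{j-1}_{-j}$. By (1), $J_{P^{j-1}}(\pi^{j-1})\le P_j^{j-1}g_{\pi^{j-1}}$. Therefore
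$$\mathcal E_j\le\underbrace{P^j_jg_{\pi^{j-1}}-J_{P^j}(\pi^j)}_{\eta_j}+\underbrace{\max_\pi\big|(P^j_j-P^{j-1}_j)g_\pi\big|}_{\Delta_j}+\mathcal E_{j-1}.\tag{3}$$
Below, $\|\cdot\|_2$ is the $L^2$ norm over the random draws.

**Term I: Subproblem error.** The term $\eta_j$ is the error of $\mathrm{Solve}_{k-1}$, averaged over $z_j$. Its seed is fresh, so we may condition on all earlier draws. By Minkowski's inequality, any uniform $L^2$ guarantee for $\mathrm{Solve}_{k-1}$ also bounds $\|\eta_j\|_2$.

**Term II: Sampling error.** The term $\Delta_j$ is a uniform deviation over all policies of the blind agents, whose number grows with the noise spaces. We control it through the following classes.

Fix views, action sets and a product law on $r$ sources, with $|U|\le2^m$. Take finite sets $\mathcal X,U'$ with $|U'|\le2^m$, and a function $F:\mathcal X\times\mathcal Z\times U'\times U\to[0,1]$. For $\beta:\mathcal Z\to U'$, let $g_\beta(x)$ be the optimal team value for the reward $(z,u)\mapsto F(x,z,\beta(z),u)$. We call $\{g_\beta\}$ a *response class of order $r$*. Define
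$$D_r(n)=\sup\Big\|\max_\beta|(\hat Q-Q)g_\beta|\Big\|_2,$$
where the supremum is over all such classes and all laws $Q$ on $\mathcal X$, and $\hat Q$ uses $n$ samples.

In Step 1, $\Delta_j=0$. In Step 3, the functions $g_\pi$ belong to a response class of order $k-1$ that does not depend on $\hat P_j$. Hence
$$\|\Delta_j\|_2\le D_{k-1}(\lceil d_k\rceil).\tag{4}$$

**Term III: Inherited error.** The previous error enters (3) with coefficient one, so
$$\mathcal E_k\le\mathcal E_0+\sum_{j=1}^k(\eta_j+\Delta_j).\tag{5}$$

Terms I and II are controlled by a joint induction. Uniform convergence at order $k-1$ makes $\mathrm{Solve}_k$ accurate. In turn, an accurate solver that reads few rows describes each $g_\beta$ by few values of $\beta$, which gives uniform convergence at order $k$. Appendix B contains the details.

**Proposition 1.** For every $k\ge0$ and $\alpha\in(0,1]$:

$(A_k)$ For every team satisfying Assumption 1 and every $P$, Algorithm 1 satisfies $\|V_P-J_P(\hat\pi)\|_2+\|V_P-\hat v\|_2\lesssim\alpha$.

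$(B_k)$ $D_k(n)\lesssim\alpha$ whenever $n\ge d_{k+1}$.

Taking $\alpha$ to be a small multiple of $\varepsilon$ gives the upper bound.

**Theorem 1 (Upper bound).** For every $k\ge2$ there is a constant $C_k$ such that, for all $m\ge1$ and $\varepsilon\in(0,1)$,
$$n_k(m,\varepsilon)\le C_k\Big(\frac m\varepsilon\log\frac2\varepsilon\Big)^{2^{k-1}}.$$
The same number of samples estimates $V_P$ with root mean square error $\varepsilon$.

An agent that also observes the actions of earlier agents can be treated as choosing a table of reactions. This increases $m$ but not $k$, so the exponent of $\varepsilon$ also applies to such teams.

## 5 Lower Bounds

We construct teams in which one agent must store a long unknown string, and the others can check any bit of it. Rewards in this construction lie in $[-1,1]$ and are rescaled at the end.

Consider a source $Z_0\in[N]\times\{0,1\}$ and further sources $W=(W_1,\dots,W_r)$ with a fixed product law. One agent, the *keeper*, sees exactly $W$. All other agents, the *readers*, see $Z_0$ and some of the $W_l$. For a keeper policy $\beta$, let $h(i,b,\beta)$ be the best expected reward that the readers can obtain when $Z_0=(i,b)$.

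**Definition 1.** The team is an *$(r,N,\gamma)$-memory* if there is a number $\theta$ such that:

(M1) For every $x\in\{0,1\}^N$, some $\beta_x$ satisfies $h(i,x_i,\beta_x)\ge\theta$ for all $i$.

(M2) For every $\beta$, there are a string $y(\beta)\in\{0,1\}^N$ and numbers $\psi_i(\beta)$ with $\frac1N\sum_i\psi_i(\beta)\le\theta$ such that
$$h(i,b,\beta)\le\psi_i(\beta)-\gamma\,\mathbf 1\{b\ne y_i(\beta)\}\qquad\text{for all }i,b.$$

**Lemma 2.** Rescale the reward of an $(r,N,\gamma)$-memory to $(1+f)/2$. Every learner with $n\le N/2$ samples has expected error at least $\gamma/8$ for some law of $Z_0$.

*Proof.* Draw $x$ uniformly from $\{0,1\}^N$, and let $Z_0=(i,x_i)$ with $i$ uniform. By (M1) and (M2), a policy with keeper $\beta$ has rescaled error at least $\frac\gamma{2N}\#\{i:y_i(\beta)\ne x_i\}$. At least $N/2$ indices are absent from the data. Given the data, their bits are uniform and independent of the learner's output. The expected number of disagreements is therefore at least $N/4$. ∎

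The next two lemmas are proved in Appendix C.

**Lemma 3 (One auxiliary source).** For every integer $\mu\ge1$ and odd $\nu\ge1$, there is a $\big(1,\mu^2\nu,\frac1{12\sqrt\nu}\big)$-memory with $2\mu$ action bits. Its only reader sees only $Z_0$.

**Lemma 4 (Squaring).** There is an absolute constant $C$ with the following property. If $N\ge C$, an $(r,N,\gamma)$-memory with at most $m$ action bits, $m\ge1$, yields an $(r+1,N',\gamma/C)$-memory with at most $Cm$ action bits, where
$$\max\Big\{N,\frac{N^2}{C\log^CN}\Big\}\le N'\le N^2.$$

**Theorem 2 (Matching lower bound).** For every $k\ge2$ there is a constant $C_k$ such that, for all $m\ge C_k$ and $0<\varepsilon\le1/C_k$,
$$n_k(m,\varepsilon)\ge\frac{(m/\varepsilon)^{2^{k-1}}}{C_k\log^{C_k}(m/\varepsilon)}.$$

*Proof.* Take $\mu=\lfloor m/(2C^{k-2})\rfloor$, and let $\nu$ be the largest odd integer strictly below $(96C^{k-2}\varepsilon)^{-2}$. Then $\mu^2\nu$ has order $(m/\varepsilon)^2$, and it exceeds $C$ if $C_k$ is large. Apply Lemma 3, followed by Lemma 4 a total of $k-2$ times. The resulting memory has $k$ sources including $Z_0$, at most $m$ action bits, and $\gamma/8>\varepsilon$. Its length is at least $(\mu^2\nu)^{2^{k-2}}$ divided by a polylogarithmic factor. Lemma 2 concludes the proof. ∎

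**Example 2 (Triangle network, continued).** For $k=3$, the construction uses exactly the views $\{W_1,W_2\}$, $\{Z_0,W_1\}$ and $\{Z_0,W_2\}$. Thus the worst-case sample complexity of the triangle is $\tilde\Theta(m^4/\varepsilon^4)$. For sufficiently large action sets of constant size, its minimax error is $\tilde\Theta(n^{-1/4})$.

When the number of sources grows, even a small departure from nested views is costly.

**Theorem 3 (One forgotten observation).** For every $T\ge1$ there is a problem with sources $Z_0,W_1,\dots,W_T$ and $T+1$ decisions, each with fewer than $4T$ actions, such that:

- decision $t\le T$ sees $Z_0,W_1,\dots,W_{t-1}$;
- the last decision sees exactly $W_1,\dots,W_T$;
- every learner with at most $2^{T-1}$ samples has expected error at least $1/16$ for some law.

If the last decision could also see $Z_0$, Remark 1 would give $O(T^3\log(2T)/\varepsilon^2)$ samples for every reward. Theorem 3 is proved in Appendix C.3.

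## 6 Conclusions and Future Work

Independence makes every team with finitely many actions learnable at a rate that does not depend on the noise spaces. The worst-case rate is parametric up to logarithms for two sources, and its exponent halves with each further source.

Three questions remain. Our bounds differ by logarithmic factors, and we have not optimized their dependence on $k$. They describe the worst observation pattern, and it would be useful to determine the exponent of each individual pattern. Finally, Algorithm 1 uses exhaustive search, so our results concern samples and not running time.

## Appendix A. Auxiliary Lemmas

This appendix proves Lemma 1. The seed is fixed throughout.

A *template* $\tau$ assigns values to a set of sources $\operatorname{dom}\tau\subseteq[k]$. Write $z\triangleleft\tau$ for the point $z$ overwritten by $\tau$. Similarly, $\sigma\triangleleft\tau$ is the template on the union of the two domains in which $\tau$ has priority. This operation is associative, and we apply it elementwise to sets of templates.

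For $0\le t\le s$, put $q(s,t)=q_s/q_{s-t}$, the product of the $t$ largest numbers among $d_1,\dots,d_s$. It is nondecreasing in both arguments, and
$$q(s,t)\,q(s-t,t')=q(s,t+t').$$
Call a set $\mathcal T$ of templates *graded* if, for all $I\subseteq B\subseteq[k]$,
$$\#\{\tau|_I:\tau\in\mathcal T,\ \operatorname{dom}\tau=B\}\lesssim q(|B|,|I|).$$
We always include the empty template in such sets.

**Lemma 5.** If $\mathcal S$ and $\mathcal T$ are graded, so are $\mathcal S\cup\mathcal T$ and $\mathcal S\triangleleft\mathcal T$.

*Proof.* The claim for unions is immediate. For the composition, fix $I\subseteq B$ and domains $B_1,B_2$ of $\sigma,\tau$ with $B_1\cup B_2=B$. There are at most $4^k$ choices of domains. Put $t=|I\setminus B_2|$ and $t'=|I\cap B_2|$, so that $|B_2|\le|B|-t$. The restriction $(\sigma\triangleleft\tau)|_I$ is determined by $\sigma|_{I\setminus B_2}$ and $\tau|_{I\cap B_2}$. The number of possibilities is
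$$\lesssim q(|B_1|,t)\,q(|B_2|,t')\le q(|B|,t)\,q(|B|-t,t')=q(|B|,|I|).\qquad∎$$

A policy computed from $f$ is *$\mathcal T$-local* if each $\pi_a(z)$ depends on $f$ only through the rows at
$$z\triangleleft\tau,\qquad\tau\in\mathcal T,\quad[k]\setminus\operatorname{dom}\tau\subseteq S_a.$$

**Lemma 6.** The seed of $\mathrm{Solve}_k$ determines a graded set $\mathcal T$ such that $\hat\pi$ is $\mathcal T$-local and $\hat v$ depends only on the rows at the templates in $\mathcal T$ with full domain.

*Proof.* We use induction on $k$. The case $k=0$ is immediate.

Consider step $j$ of a sweep, and let $\mathcal T_j$ be the graded set of its recursive call. These templates do not assign source $j$. A row of the subproblem at $z_{-j}\triangleleft\sigma$ is determined by the row of $f$ at $z\triangleleft\sigma$ and the blind agents' actions at that point. Hence, if $\pi^{j-1}$ is $\mathcal S$-local, then $\pi^j$ is $(\mathcal T_j\triangleleft\mathcal S)$-local.

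By Lemma 5, there is one graded set $\mathcal S$ such that the output of Step 1 from every fixed starting policy is $\mathcal S$-local.

Regard the validation points as a set $\mathcal V$ of templates with full domain. Their projection on one coordinate has at most $\lceil d_k\rceil$ elements. If $k\ge2$, their total number is $\lesssim d_kd_1\le q(k,2)$ by (2). Thus $\mathcal V$ is graded.

All validation scores are determined by the rows at the full-domain templates in $\mathcal V\triangleleft\mathcal S$. So are $\hat v$ and the selected starting policy. Therefore $\bar\pi$ is local for the graded set $\mathcal S\cup(\mathcal V\triangleleft\mathcal S)$. Step 3 composes this set with $k$ further graded sets. The number of operations depends only on $k$, so Lemma 5 finishes the proof. ∎

*Proof of Lemma 1.* Part (ii) is Lemma 6 with $I=B=[k]$.

For part (i), we track how the sweep depends on its starting policy $\pi^0$. A *probe* is a pair $(a',\tau)$ with $\operatorname{dom}\tau\subseteq S_{a'}$. Its value at $z$ is $\pi^0_{a'}(z\triangleleft\tau)$, and its *free set* is $S_{a'}\setminus\operatorname{dom}\tau$.

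We claim that $\pi^j_a(z)$ depends on $\pi^0$ only through the values at $z$ of a set of probes, determined by $a$, $j$ and the seed, such that:

- every free set $I$ is contained in $S_a\setminus\{1,\dots,j\}$;
- the number of probes with free set $I$ is $\lesssim q_{k-1-|I|}$.

For $j=0$ we need the claim only when $S_a\ne[k]$, because an agent with the full view is informed at step 1 and its starting policy is never used. The single probe $(a,\emptyset)$ then suffices.

At step $j$, a blind agent keeps its probes. Their free sets already exclude $j$.

An informed agent $a$ uses the blind agents' actions at the points $z\triangleleft\sigma$, where $\sigma\in\mathcal T_j$ has a domain $B$ with $[k]\setminus B\subseteq S_a$. Let $(a',\tau)$ be a probe of a blind agent, with free set $I\subseteq\{j+1,\dots,k\}$. It produces the probe $(a',(\sigma\triangleleft\tau)|_{S_{a'}})$, whose free set is
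$$I'=I\setminus B\subseteq S_a\setminus\{1,\dots,j\}.$$
The new probe is determined by the old one and by $\sigma|_{I\cap B}$. Since $B$ avoids both $I'$ and $j$, and $j\notin I'$, we have $|B|\le k-1-|I'|$. For a fixed blind agent and fixed $I,B$, the number of new probes is therefore
$$\lesssim q_{k-1-|I|}\;q\big(k-1-|I'|,\,|I|-|I'|\big)=q_{k-1-|I'|}.$$
Summing over agents, $I$ and $B$ proves the claim.

At $j=k$ all free sets are empty, so the probe values do not depend on $z$. For fixed $f$, the entire output is determined by $\lesssim q_{k-1}$ actions of $\pi^0$. Each takes at most $2^m$ values. ∎

## Appendix B. Technical Details on Section 4

We use two standard bounds. They follow from the maximal inequality, symmetrization with truncated chaining, and the Efron–Stein inequality (Boucheron et al., 2013; Wainwright, 2019, Chapters 4–5).

Let $\mathcal G$ be a finite class of $[0,1]$-valued functions, and let $\Delta=\max_{g\in\mathcal G}|(\hat Q-Q)g|$ for $n$ samples. Then
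$$\|\Delta\|_2\lesssim\sqrt{\log(2|\mathcal G|)/n}.\tag{6}$$
If $H(t)$ bounds the logarithm of the $t$-packing number of $\mathcal G$ in every empirical $L^2$ norm, then for every $t_0>0$,
$$\|\Delta\|_2\lesssim t_0+n^{-1/2}\Big(1+\int_{\min(t_0,1)}^1\sqrt{H(t)}\,dt\Big).\tag{7}$$

We prove Proposition 1 by induction, simultaneously for all $\alpha$. Statement $(A_0)$ is trivial. Statement $(B_0)$ follows from (6), since a response class of order zero has at most $2^m$ elements. Assume now $(A_{k-1})$ and $(B_{k-1})$.

### B.1 Accuracy

By Term I and (4), $\|\eta_j\|_2+\|\Delta_j\|_2\lesssim\alpha$ in Step 3, and also in Step 1 for any fixed starting policy.

Let $\pi^\circ$ be the candidate obtained from a fixed optimal policy. Its sweep has $\mathcal E_0=0$, so (5) gives
$$\|V_P-J_P(\pi^\circ)\|_2\lesssim\alpha.$$
The policy $\pi^\circ$ is independent of $\hat P$. Replace the marginals of $P$ by those of $\hat P$ one at a time. Conditionally on the other draws, each change in the value of $\pi^\circ$ is a centred average of at least $\alpha^{-2}$ independent $[0,1]$-valued variables. Hence
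$$\|J_{\hat P}(\pi^\circ)-J_P(\pi^\circ)\|_2\le k\alpha.$$
The same replacements, together with (1) and (4), give $\|V_{\hat P}-V_P\|_2\lesssim\alpha$.

Let $\xi$ be the largest absolute difference between a candidate's validation score and its value under $\hat P$. Condition on Step 1 and on $\hat P$. Lemma 1(i) and (6) then give $\|\xi\|_2\lesssim\alpha$. Moreover,
$$J_{\hat P}(\pi^\circ)-\xi\le\hat v\le J_{\hat P}(\bar\pi)+\xi\le V_{\hat P}+\xi.$$
Thus both $\hat v$ and $J_{\hat P}(\bar\pi)$ are within $\lesssim\alpha$ of $V_P$ in $L^2$.

In Step 3, $\mathcal E_0=V_P-J_{\hat P}(\bar\pi)$ and $\mathcal E_k=V_P-J_P(\hat\pi)\ge0$. Inequality (5) now proves $(A_k)$.

### B.2 Uniform convergence

Fix a response class of order $k$, an empirical $L^2$ norm $\|\cdot\|_n$ on $\mathcal X$, and a scale $s\in(0,1]$. Run $\mathrm{Solve}_k$ with accuracy parameter $s$ on every reward $F(x,\cdot,\beta(\cdot),\cdot)$, using one common seed. Call the estimates $\tilde g_\beta(x)$. By $(A_k)$, for some $c\ge1$ depending only on $k$,
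$$\mathbb E\|\tilde g_\beta-g_\beta\|_n^2\le c^2s^2.$$

Write $q_k(s)$ for $q_k$ at accuracy $s$. By Lemma 1(ii), the function $\tilde g_\beta$ is determined by the seed and by $\beta$ at $\lesssim q_k(s)$ points. For each seed, the logarithm of the number of such functions is therefore $\lesssim mq_k(s)$.

Take any family of functions $g_\beta$ with pairwise distances greater than $4cs$. By Markov's inequality, each is within $2cs$ of its estimate with probability at least $3/4$. Some seed achieves this for at least half of the family, and those members have distinct estimates. We may consequently take
$$H(4cs)\lesssim mq_k(s).$$
Using (7) with $t_0=4c\alpha$ and $n\ge\alpha^{-2}$, we get
$$D_k(n)\lesssim\alpha+n^{-1/2}\int_\alpha^1\sqrt{mq_k(s)}\,ds.$$

For $k=1$, the integral equals $m\ln(1/\alpha)\le\alpha\sqrt{d_2}$. For $k\ge2$, (2) bounds the integrand by $(\Lambda\alpha/s)^{2^{k-1}}$, where $\Lambda$ is taken at accuracy $\alpha$. The integral is then at most $\alpha\Lambda^{2^{k-1}}=\alpha\sqrt{d_{k+1}}$. This proves $(B_k)$ and completes the induction. ∎

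## Appendix C. Technical Details on Section 5

### C.1 Proof of Lemma 3

Let $R_t$ be a sum of $t$ independent uniform signs. Put
$$\theta=\mathbb E|R_\nu|/\nu,\qquad\lambda=\tfrac12\,\mathbb P(R_{\nu-1}=0)\ge\frac1{2\sqrt{2\nu}}.$$
We have $\mathbb E|R_{t+1}|-\mathbb E|R_t|=\mathbb P(R_t=0)$, which is at least $2\lambda$ for even $t<\nu$. Since $\nu$ is odd, at least half of $t,\dots,\nu-1$ are even. Hence
$$\mathbb E|R_t|+(\nu-t)\lambda\le\nu\theta\qquad(0\le t\le\nu).\tag{8}$$

**Construction.** The source $W_1=(\rho,s)$ is uniform on $\mathbb F_2^\mu\times\{\pm1\}^\nu$. Indices are triples $(p,l,j)\in[\mu]\times[\nu]\times[\mu]$. The keeper outputs signs $\beta_1,\dots,\beta_\mu$. The reader sees $Z_0=((p,l,j),b)$ and outputs $u\in\mathbb F_2^\mu$, whose $j$th bit is reset to $b$. With $\chi_u(\rho)=(-1)^{\langle u,\rho\rangle}$, the reward is
$$\chi_u(\rho)\,\beta_p\,s_l.$$

**Property (M1).** Split $x$ into vectors $x^{p,l}\in\mathbb F_2^\mu$. The keeper plays $\beta_p=\operatorname{sign}\sum_l\chi_{x^{p,l}}(\rho)s_l$, and the reader plays $u=x^{p,l}$. By symmetry, the expected reward is $\theta$.

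**Property (M2).** Given $\beta$, define
$$w_{p,l}(\rho)=\mathbb E_s[\beta_p(\rho,s)s_l],\qquad\phi_{p,l}(\rho)=\max\{|w_{p,l}(\rho)|,\lambda\}.$$
For $I\subseteq[\nu]$, with $\operatorname{sign}0=1$,
$$\sum_{l\in I}|w_{p,l}|=\mathbb E_s\Big[\beta_p\sum_{l\in I}\operatorname{sign}(w_{p,l})s_l\Big]\le\mathbb E|R_{|I|}|.$$
Taking $I=\{l:|w_{p,l}|\ge\lambda\}$ and using (8) gives $\sum_l\phi_{p,l}\le\nu\theta$. Thus the numbers $\psi_{(p,l,j)}=\mathbb E_\rho\phi_{p,l}$ have average at most $\theta$. The expected reward of $u$ satisfies
$$\mathbb E_\rho[\chi_uw_{p,l}]\le\psi_{(p,l,j)}-\lambda\,\mathbb P_\rho(\chi_u\ne\operatorname{sign}w_{p,l}).$$

Let $y^{p,l}$ be a vector $u$ minimizing the last probability, and let $y(\beta)$ consist of these vectors. Distinct characters disagree with probability $1/2$, so the probability is at least $1/4$ for every $u\ne y^{p,l}$. If $b\ne y^{p,l}_j$, the reader must use such a $u$. Therefore (M2) holds with gap $\lambda/4\ge1/(12\sqrt\nu)$. ∎

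### C.2 Proof of Lemma 4

We use two published results.

**Codes** (Spielman, 1996). There is $\delta>0$ such that, for every $\ell$, there is a systematic code $\mathrm{Enc}:\{0,1\}^\ell\to\{0,1\}^L$ of relative distance at least $\delta$, with length and encoding circuit size $O(\ell)$.

**Short proofs of proximity** (Ben-Sasson and Sudan, 2008; Dinur, 2007; see also Mie, 2009). Fix $\delta'>0$. Every Boolean circuit of size $s$ has a nonadaptive randomized verifier that reads $O(1)$ bits of an input and of a proof of length $s\operatorname{polylog}s$. A satisfying input has a proof that is always accepted. An input at relative distance greater than $\delta'$ from all satisfying inputs is rejected with probability at least $1/2$, whatever the proof.

For each $(j,b)\in[\ell]\times\{0,1\}$, apply the second result with $\delta'=\delta/4$ to a linear-size circuit for $\{\mathrm{Enc}(x):x_j=b\}$. After padding, each verifier reads $K-2$ bits of a string of length $L'\le\ell\operatorname{polylog}\ell$, whose first $L$ bits are the input. Here $K$ is an absolute constant. Choose $\ell\ge N/\operatorname{polylog}N$ with $L'\le N/2$.

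The new memory has indices $(i,j)\in[N]\times[\ell]$, so $N'=N\ell$. We refer to the indices of the old memory as *cells*.

**The new source.** Draw $t$ uniformly from $[L]$. For each $(j,b)$, make the following further draws.

Set $e_1=e_2=t$, and let $e_3,\dots,e_K$ be the positions queried by the verifier with fresh coins. Put $p_e=\sum_l\mathbb P(e_l=e)$. Assign disjoint sets of cells to the positions, giving $1+\lfloor p_eN/(2K)\rfloor$ cells to position $e$. This uses at most $L'+N/2\le N$ cells.

Given the positions, choose $c_l$ uniformly among the cells of $e_l$, independently for $l=1,\dots,K$. Each cell is chosen at most $2K/N$ times in expectation. We can therefore draw one more cell $c_0$ so that
$$K\,\mathbb P(c_0=c)+\sum_{l=1}^K\mathbb P(c_l=c)=\frac{2K}N\qquad\text{for all }c\in[N].\tag{9}$$
The new source $W'$ consists of $t$ and all these draws, for all $(j,b)$. It is independent of $Z_0$ and $W$. When $Z_0=((i,j),b)$, the reward uses the draws belonging to $(j,b)$.

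**The agents.**

- The keeper sees $(W,W')$ and has the old keeper's action set. Its policy $\beta'$ is a family of old keeper policies $\beta'_{W'}$.
- A *copyist* sees $(Z_0,W)$ and has the same action set. For fixed $Z_0$, its policy is an old keeper policy $\kappa$.
- An *announcer* sees $(Z_0,W')$ and outputs bits $b_0,\dots,b_K$. These are *admissible* if $b_1=b_2$ and the verifier accepts $b_3,\dots,b_K$. An inadmissible output is replaced by a fixed admissible one, which exists by perfect completeness.
- There are $K+2$ copies of the old readers, who now also see $W'$.

The number of action bits is at most $(K+2)m+K+1$.

**The reward.** One copy of the readers plays the old game with the keeper on input $(i,b_1)$. For $l=0,\dots,K$, another copy plays it with the copyist on input $(c_l,b_l)$. The reward is the weighted average of these games, with weight $K$ for $l=0$ and weight one for the others.

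All copies see $(Z_0,W')$, which determines their inputs once the announcer's policy is fixed. They can thus optimize separately, and
$$h'((i,j),b,\beta')=\frac1{2K+1}\max_\kappa\mathbb E_{W'}\max_{\rm admissible}\Big[h(i,b_1,\beta'_{W'})+K\,h(c_0,b_0,\kappa)+\sum_{l=1}^Kh(c_l,b_l,\kappa)\Big].\tag{10}$$

**Property (M1).** Split $x$ into blocks $x^1,\dots,x^N\in\{0,1\}^\ell$. The keeper uses the old policy that stores $(\mathrm{Enc}(x^i)_t)_{i\in[N]}$. When $b=x^i_j$, the copyist stores $\mathrm{Enc}(x^i)$ and an accepted proof, writing each bit in all cells of its position and zero in unassigned cells. The announcer reports the stored bits. These are admissible, and every value of $h$ in (10) is at least $\theta$.

**Property (M2).** Fix $\beta'$, and let $Y_i=y_i(\beta'_{W'})$, a random bit. Choose $\hat x^i\in\{0,1\}^\ell$ to minimize $\mathbb P(Y_i\ne\mathrm{Enc}(\hat x^i)_t)$. Define
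$$y'_{(i,j)}=\hat x^i_j,\qquad\psi'_{(i,j)}=\frac{\mathbb E\,\psi_i(\beta'_{W'})+2K\theta}{2K+1}.$$
The average of $\psi'$ is at most $\theta$.

Fix $(i,j)$, $b$ and $\kappa$, and put $s=y(\kappa)$. Let $E$ be the event that $Y_i,s_{c_1},s_{c_2}$ are not all equal, or that the verifier rejects $s_{c_3},\dots,s_{c_K}$. On $E$, every admissible announcement incurs the old gap $\gamma$ in at least one game. By the old (M2) and (9), the value of $\kappa$ in (10) is at most
$$\psi'_{(i,j)}-\frac{\gamma\,\mathbb P(E)}{2K+1}.$$

It remains to bound $\mathbb P(E)$ from below when $b\ne\hat x^i_j$. Define $v\in\{0,1\}^{L'}$ by taking the majority of $s$ over the cells of each position. There are two cases.

*The input part of $v$ is more than $\delta/4$ from every $\mathrm{Enc}(x)$ with $x_j=b$.* The verifier rejects $v$ with probability at least $1/2$. Given its coins, all its selected cells agree with $v$ with probability at least $2^{-(K-2)}$. Hence $\mathbb P(E)\ge2^{-K}$.

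*The input part of $v$ is within $\delta/4$ of some $\mathrm{Enc}(x)$ with $x_j=b$.* Then $x\ne\hat x^i$. The code distance and the choice of $\hat x^i$ give $\mathbb P(Y_i\ne\mathrm{Enc}(x)_t)\ge\delta/2$. Consequently,
$$\mathbb P(Y_i\ne s_{c_1})+\mathbb P(s_{c_1}\ne v_t)\ge\delta/4.$$
Given $t$, let $p\le1/2$ be the fraction of its cells that disagree with $v_t$. Then $s_{c_1}\ne s_{c_2}$ with probability $2p(1-p)\ge p$. Both terms in the last display are thus at most $\mathbb P(E)$, so $\mathbb P(E)\ge\delta/8$.

Property (M2) follows with gap $\gamma\min\{2^{-K},\delta/8\}/(2K+1)$. ∎

### C.3 Proof of Theorem 3

Choose a field $\mathbb F$ whose size is a power of two in $[2T,4T)$. Let $W_1,\dots,W_T$ be uniform on $\mathbb F$, and let $Z_0=(i,b)\in\{0,1\}^T\times\{0,1\}$. All actions lie in $\mathbb F$. The state evolves as
$$X_0=b,\qquad X_t=X_{t-1}+u_t(W_t-i_t).$$
The last decision is the keeper. The reward is $1$ if its action equals $X_T$, and $-1$ otherwise. We show that this is a $(T,2^T,1/2)$-memory with $\theta=1$.

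For (M1), let $\tilde x$ be the multilinear extension of $x:\{0,1\}^T\to\{0,1\}$. The keeper outputs $\tilde x(W)$. Decision $t$ plays the slope of the affine map
$$w\mapsto\tilde x(W_1,\dots,W_{t-1},w,i_{t+1},\dots,i_T).$$
If $b=x_i$, induction gives $X_t=\tilde x(W_1,\dots,W_t,i_{t+1},\dots,i_T)$, so the reward is $1$.

For (M2), fix $\beta$ and $i$. Run optimal reader policies for $b=0$ and $b=1$ on the same $W$. If their states differ at time $t-1$, at most one value of $W_t$ makes them equal at time $t$. Their final states therefore agree with probability at most $T/|\mathbb F|\le1/2$. The two success probabilities sum to at most $3/2$, so the smaller of $h(i,0,\beta)$ and $h(i,1,\beta)$ is at most $1/2$. Take $\psi_i=1$, and let $y_i(\beta)$ be a bit attaining the larger value.

Lemma 2 now gives the theorem. ∎
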